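# Characterizing Effective Task Augmentation in Meta-learning via a Three-Input Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Task augmentation is meant to let a meta-learner generalize from few real tasks. Existing criteria and bounds do not determine when it can. We settle this question, in the minimax sense, for every augmentation that combines the labels of existing tasks over a finite label set. Suppose that tasks come from an unknown class of dimension $d$ that is closed under the augmentation. Only two behaviors are possible. Either $\mathrm{poly}(d/\varepsilon)$ tasks and shots suffice for error $\varepsilon$, in polynomial time, or every meta-learner needs $(1/\varepsilon)^{\Omega(d)}$ tasks or shots, which matches rote memorization. A finite test on four tasks and three inputs decides which case holds. The statistical dichotomy extends to noisy labels, approximately valid augmentations, and augmentations that act on mini-batches. All single-task strategies fail the test, including discretized MetaMix and Channel Shuffle. Label shuffling passes it as soon as it is combined with any operation that depends on two tasks.

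## 1. Introduction

A meta-learner trained on few tasks can store those tasks and fail on new ones (Yin et al., 2020; Rajendran et al., 2020). A common remedy is to manufacture more tasks. Yao et al. (2021) asked what makes such an augmentation effective. They proposed two mutual-information criteria and designed MetaMix and Channel Shuffle to meet them. Later methods interpolate between different tasks (Yao et al., 2022; Lee et al., 2022).

The accompanying theory shows that particular augmentations act as regularizers in particular models. It leaves the basic question open: *which augmentations can replace real tasks?*

To answer this independently of any architecture, we treat an augmentation as a piece of knowledge: applied to legitimate tasks, it produces a legitimate task. The class of legitimate tasks is unknown and has dimension $d$. A learner who knew the class would need about $d/\varepsilon$ shots. We ask what it costs to reach the same error when only the augmentation is known.

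The answer is decided by a small experiment. For labels $a\ne b$, write down four tasks on three inputs:
$$aaa,\qquad bbb,\qquad aab,\qquad aba .$$
None of them has the form $uvv$ with $u\neq v$. The augmentation is effective exactly when, for all $a\neq b$, it can create a task of that form.

Our contributions are as follows. (1) We prove that this test is necessary and sufficient for polynomial sample complexity, and that nothing lies between the polynomial and exponential regimes. (2) We give a polynomial-time meta-learner for every augmentation that passes. We also identify the strictly smaller family for which it suffices to memorize the augmented tasks. (3) We extend the dichotomy to noise and to mini-batch operations, and classify familiar strategies.

## 2. Preliminaries

Let $A$ be a set of $q\ge2$ labels and $X$ a countable input space. A *task* is a map $f:X\to A$. An *augmentation* $G$ is a set of operations $g:A^r\to A$, of any arities $r\geq1$. The operation $g$ turns tasks $f_1,\dots,f_r$ into the task $x\mapsto g(f_1(x),\dots,f_r(x))$. A *term* is a composition of such operations and variables. We write $\langle F\rangle$ for the class of tasks obtained by applying terms to members of $F$, and call $H$ *closed* if $\langle H\rangle=H$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $q$. Throughout, $d\geq1$ and $0<\varepsilon\le1/8$.

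A class $H$ *shatters* $Y\subseteq X$ if there are two labelings of $Y$ that differ everywhere and all $2^{|Y|}$ hybrids of them occur in $H$. The (Natarajan) *dimension* of $H$ is the largest size of a shattered set. For $q=2$ it is the VC dimension. If the dimension is at most $d$, then (Haussler & Long, 1995)
$$\big|H|_Y\big|\le(3q^2\nu/d)^d\qquad\text{whenever }\nu\ge\max(|Y|,d).\tag{1}$$

An *environment* consists of $X$, a task distribution $\pi$ and an input distribution $P$. It is a *$(G,d)$-environment* if $\pi$ is supported on a closed class of dimension at most $d$. Draw $f_1,\dots,f_n,f\sim\pi$ and $x_1,\dots,x_K,x\sim P$ independently. A meta-learner receives the training tasks $f_1,\dots,f_n$, the support set $(x_j,f(x_j))_{j\le K}$ and the query $x$. Its *error* is the probability that it mispredicts $f(x)$. Our lower bounds allow it to know $P$ and the full table of each training task. Our upper bounds read the training tasks only at $x_1,\dots,x_K,x$.

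Let $m_G(d,\varepsilon)$ be the least $m$ for which some meta-learner with $n=K=m$ has error at most $\varepsilon$ in every $(G,d)$-environment.

Take the *rote memorizer* as an example. It answers with any stored task that agrees with the support set. For some $K_0=O(d\log(1/\varepsilon)/\varepsilon)$, with probability $1-\varepsilon/4$, every member of the class consistent with $K_0$ shots has error at most $\varepsilon/4$ (Ben-David et al., 1995). By exchangeability and (1), no training task is consistent with probability at most $(3q^2K_0/d)^d/(n+1)$. Hence, without using $G$ at all,
$$m_G(d,\varepsilon)\le(1/\varepsilon)^{Cd}.\tag{2}$$

## 3. Task Augmentation

**Definition 1 (Three-Input Test).** *An augmentation passes the test if, for every ordered pair of distinct labels $(a,b)$, the set $\langle aaa,bbb,aab,aba\rangle\subseteq A^3$ contains a triple $uvv$ with $u\ne v$.*

The set has at most $q^3$ elements, so the test can be run directly from the operation tables. Equivalently, for each $(a,b)$ there must be a term $t$ such that $F(x,y)=t(a,b,x,y)$ satisfies
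$$F(a,b)=F(b,a)\ne F(a,a).\tag{3}$$

**Proposition 1.** *If every operation of $G$ depends on at most one task, then $G$ fails the test. If $G$ contains all label permutations and some operation that depends on at least two tasks, then $G$ passes.*

Table 1 gives further examples. Appendix A verifies the proposition and the table.

**Table 1.** Augmentations on the labels $\{0,\dots,q-1\}$. Rounding is to the nearest label, with ties rounded down.

| Operations | Test |
|---|---|
| Label shuffling and label shifts | fails |
| $\min(x,y)$ | fails |
| Two-task mixup $\mathrm{round}(\lambda x+(1-\lambda)y)$, all $\lambda\in[0,1]$ | fails |
| Three-task mixup $\mathrm{round}((x+y+z)/3)$ | passes |
| Median or majority vote of three tasks | passes |
| Analogy $x-y+z$, clipped or modulo $q$ | passes |
| $x\vee(y\wedge z)$, for $q=2$ | passes |

**Augmentations that act on inputs.** A *block augmentation* works on an input space $X=X_0\times[\ell]$ that is divided into blocks of $\ell$ slots. A task is identified with its *lift* $X_0\to A^\ell$, and $G$ is a set of operations on $A^\ell$ applied to lifts. The test is run over the label set $A^\ell$. Dimension is still measured on $X$, and a shot still reveals one label in $A$.

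For example, a block may hold the rotations of an image. It may also hold a mini-batch together with its mixed and channel-shuffled versions. Fix the features, quantize the labels, and take mixing weights and masks from finite lists. MetaMix and Channel Shuffle then become operations that fill the synthetic slots from the original slots of the same task. These operations are unary, so they fail the test in any combination with each other, with label shifts and with label shuffling.

## 4. Theoretic Analysis

**Analysis of arbitrary meta-learners.** Our main result shows that the test determines the sample complexity.

**Theorem 1.** *Let $G$ be any augmentation over a finite label set.*

*(a) If $G$ passes the test, then $m_G(d,\varepsilon)\le(d/\varepsilon)^C$. This is attained by a meta-learner with running time polynomial in $d/\varepsilon$.*

*(b) If $G$ fails the test and $d\ge C$, then*
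$$(1/\varepsilon)^{d/C}\le m_G(d,\varepsilon)\le(1/\varepsilon)^{Cd}.$$
*Moreover, every meta-learner with $n,K\le2^{d/C}$ has error at least $1/2-2^{-d/C}$ in some $(G,d)$-environment whose sampled tasks use only two labels.*

For (b), we find two labels on which every term is a function of boundedly many conjunctions. Exponentially many random tasks then generate a class of small dimension, although they carry no information about one another.

For (a), we arrange tasks and inputs as the rows and columns of a matrix. The test yields an addition that supports a form of Gaussian elimination, but only on some of the labels. The main step is to show that the remaining labels cannot be scattered freely: polynomially many rectangles that avoid them cover almost all other entries. The learner finds such a rectangle around the query and eliminates inside it (Algorithm 1).

**Analysis of memorizing the augmented tasks.** In practice one generates tasks and trains on them, and a high-capacity model may simply store them. Whether this suffices depends on a stronger, classical condition. A term $t(x_1,\dots,x_r)$ is a *cube term* if, for each $i$, some identity $t(z_1,\dots,z_r)=x$ holds for all $x,y\in A$, where each $z_j$ is the variable $x$ or $y$, and $z_i=y$. Majority vote and $x-y+z$ are cube terms.

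**Theorem 2.** *(a) If $G$ has a cube term, the rote memorizer applied to $\langle f_1,\dots,f_n\rangle$ has error at most $\varepsilon$ in every $(G,d)$-environment, with $K=O(d\log(1/\varepsilon)/\varepsilon)$ and $n\le(d/\varepsilon)^{C_G}$. Here $C_G$ depends only on $G$.*

*(b) Otherwise, for $d\ge C$ there is a $(G,d)$-environment with the following property. For $n\le2^{d/C}$, with probability at least $1/2$, every member of $\langle f_1,\dots,f_n\rangle$ has error at least $1/(8q^2)$ on the new task.*

The two conditions differ. The operation $x\vee(y\wedge z)$ passes the test. It has no cube term, because each of its terms is bounded below by one of its variables. So an augmentation can be exponentially valuable even though the tasks it generates stay far from new ones.

**Analysis of noise and block augmentations.** Now let a task assign to each input a distribution over labels, and let $\pi$ be arbitrary. Define
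$$\mathrm{opt}=\inf_H\ \mathbb E_{f\sim\pi}\ \inf_{h\in H}\ \Pr_{x\sim P,\ y\sim f(x)}[h(x)\ne y],$$
where $H$ ranges over closed classes of dimension at most $d$.

**Theorem 3.** *Let $G$ be a block augmentation, and let $C$ depend on $q$ and $\ell$. If $G$ passes the test, some meta-learner with $n,K\le(d/\varepsilon)^C$ has error at most $\mathrm{opt}+\varepsilon$ in every environment. It reads one noisy label of each training task at each input of the episode. If $G$ fails the test, the conclusions of Theorem 1(b) hold.*

Thus an effective augmentation need only be approximately valid. In the other direction, knowing that discretized MetaMix and Channel Shuffle are valid improves on rote memorization by at most a constant factor in the worst-case exponent. Appendices B and C contain the full proofs.

## 5. Discussion with Related Works

Rajendran et al. (2020) and Yao et al. (2021) formulated information-theoretic criteria for task augmentation, and Ni et al. (2021) compared strategies empirically. Yao et al. (2021, 2022) and Lee et al. (2022) analyzed specific methods as regularizers. Yao et al. (2022) also argued that cross-task interpolation regularizes more strongly than within-task augmentation. Our results give an exponential separation of this kind, valid against all learners, and show that combining tasks is not by itself sufficient. General theories of meta-learning start from a known family of hypothesis classes or representations (Baxter, 2000; Aliakbarpour et al., 2024), or from a known VC class (Yang et al., 2015). Here only a closure property and a dimension bound are known, and the bounds do not depend on the input space.

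The closest mathematical work concerns algebras with few subpowers (Berman et al., 2010; Idziak et al., 2010). There, cube terms characterize when closed subsets of $A^K$ can be learned from polynomially many examples. Theorem 2 is a short consequence of that theory and a coding argument. Theorem 1 concerns the prediction of one label and has a different boundary. Ten Cate (2026) classifies the VC dimension and learnability of Boolean formulas over each basis, a setting in which the class is known. Prediction of matrix entries is studied by Goldman et al. (1993) and Coregliano & Malliaris (2025).

Our algebraic tools come from tame congruence theory (Pálfy, 1984; Hobby & McKenzie, 1988; Kiss, 1997). Condition (3) is a variant of its "1-snags". Lemmas 1–3 and the first part of Lemma 7 adapt its analysis of minimal sets, and we prove them in full. Lemma 6 adapts the compact representations of Bulatov & Dalmau (2006). To our knowledge, the conflict bound (Lemma 4), its use in covering (Lemma 5), and Theorems 1 and 3 are new.

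## 6. Conclusion

A three-input test decides whether a task augmentation reduces the cost of meta-learning from exponential to polynomial. The result assumes finite labels, a shared input distribution, and training tasks that can be evaluated on the inputs of the new episode. The polynomial exponents are large, and the learner of Theorem 3 is not computationally efficient. The lower bounds are worst-case, so they are compatible with the gains that single-task augmentations bring to particular networks and datasets. They show that validity of the augmentation alone cannot guarantee a reduction to polynomially many tasks and shots.

## Appendix A. Validity of Different Task Augmentation Strategies

### A.1. Proof of Proposition 1

Operations that depend on one task produce only triples of the forms $uuu$, $uuv$ and $uvu$. So they fail the test.

Now suppose $G$ contains all permutations. Every constant can then be obtained from $a$. Let $g\in G$ depend on at least two arguments. At some point $g$ is sensitive to two coordinates, meaning that each of them can be changed so as to change the value. Otherwise, take a line in direction $i$ on which $g$ is nonconstant. Its points are insensitive to all other coordinates, so adjacent parallel lines carry the same values. By connectivity $g$ would depend only on coordinate $i$.

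Freezing the other coordinates gives a binary operation $f$ with
$$f(x_0,y_0)=u,\qquad f(x_1,y_0)=v\ne u,\qquad f(x_0,y_1)=v'\ne u.$$
We can arrange that $v=v'$. If $\beta=f(x_0,\cdot)$ is onto, choose $y_1$ accordingly. If not, $\beta$ is neither injective nor constant. When $v\neq v'$, a suitable permutation followed by $\beta$ then merges $v,v'$ and keeps $u$ separate, and we compose $f$ with this map. Finally, precompose the two arguments with permutations sending $(a,b)$ to $(x_0,x_1)$ and to $(y_0,y_1)$. This gives (3). ∎

### A.2. Analysis of Table 1

For $a<b$, the four test tasks are closed under $\min$. On adjacent labels, rounded two-task mixup is a projection or $\min$. So both fail.

A majority of $bbb,aab,aba$ is $abb$, and so is $aab-aaa+aba$. Three-task mixup is the majority when $|a-b|=1$. When $|a-b|\ge2$, it sends $aaa,aab,aba$ to $avv$ with $v\ne a$. Finally, $001\vee(010\wedge111)=011$ and $000\vee(110\wedge101)=100$.

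## Appendix B. The Meta-learner for Effective Augmentations

Let $B\subseteq A$ be closed under the operations of $G$. A *polynomial* is an operation on $B$ obtained from a term by fixing some variables to constants in $B$. A *$(B,d)$-matrix* is a matrix over $B$ such that applying all polynomials to its rows gives a class of dimension at most $d$. This property is preserved by taking submatrices and by applying a unary polynomial to all entries.

Put $\omega=q!$. For any self-map $p$ of a set of at most $q$ elements, $p^\omega$ is idempotent. If $p$ is a permutation, then $p^{\omega-1}=p^{-1}$.

### B.1. Algebraic Structure

Call $T\subseteq B$ *terminal* if $|T|\ge2$ and, for every unary polynomial $p$ that is nonconstant on $T$, some unary polynomial $p'$ makes $p'p$ the identity on $T$.

**Lemma 1.** *Every $V\subseteq B$ with $|V|\ge2$ has a terminal image under a unary polynomial. For each terminal $T$ there is an idempotent unary polynomial $e$, with image $U\supseteq T$, such that*

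$(*)$ *every unary polynomial that maps $U$ into $U$ and is nonconstant on $T$ permutes $U$.*

*Proof.* Form the directed graph on subsets of size at least two, with arcs from a set to its images under unary polynomials. Take $T$ in a sink strongly connected component reachable from $V$. If $p$ is nonconstant on $T$, some polynomial maps $p(T)$ onto $T$. The composite permutes $T$, and a power of it fixes $T$ pointwise. So $T$ is terminal.

Among idempotent unary polynomials that fix $T$ pointwise, choose $e$ with the smallest image $U$. Let $p$ be as in $(*)$ and let $p'p$ fix $T$ pointwise. Then $(p'pe)^\omega$ is idempotent, fixes $T$ pointwise, and has at most $|p(U)|$ values. Minimality gives $p(U)=U$. ∎

For the rest of Appendix B, assume that $G$ passes the test.

**Lemma 2.** *Let $T,U$ be as in Lemma 1 and $z\in T$. There are a set $W$ with $z\in W\subseteq U$ and binary polynomials $+$, $\backslash$, $E$ mapping $U^2$ into $U$, with the following properties.*

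*(i) For $x\in W$ we have $x+z=z+x=x$, and $y\mapsto x+y$ permutes $W$ with inverse $y\mapsto x\backslash y$. In particular, for $x,y\in W$, $x\backslash y=z$ if and only if $x=y$.*

*(ii) For $x\in U$, the map $E(x,\cdot)$ is idempotent on $U$. It is the identity if and only if $x\in W$.*

We call a set with polynomials as in (i) an *additive set with zero $z$*. Associativity is not required.

*Proof.* Take $z_1\in T\setminus\{z\}$, and take $F$ satisfying (3) for $(z,z_1)$. Choose $p'$ so that $p'F(z,\cdot)$ fixes $T$ pointwise, and put $f=ep'F$. Then $f(z,z)=z$ and $f(z,z_1)=f(z_1,z)=z_1$. By $(*)$, the maps $\alpha=f(\cdot,z)$ and $\beta=f(z,\cdot)$ permute $U$, and both fix $z$. So $x+y=f(\alpha^{-1}x,\beta^{-1}y)$ has $z$ as a two-sided neutral element on $U$.

Let $\mathcal F$ be the set of binary polynomials $g$ with $g(U^2)\subseteq U$ such that $g(z,\cdot)$ permutes $U$. Define
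$$W=\{w\in U:\ g(w,\cdot)\text{ permutes }U\text{ for all }g\in\mathcal F\}.$$
Let $w,w'\in W$ and $g\in\mathcal F$. The polynomial $(x,y)\mapsto g(w+x,y)$ lies in $\mathcal F$, so $g(w+w',\cdot)$ permutes $U$. Hence $w+w'\in W$. Since $+$ lies in $\mathcal F$, the map $w+\cdot$ is injective and therefore permutes $W$. Setting $x\backslash y=(x+\cdot)^{\omega-1}(y)$ proves (i).

For each $u\in U\setminus W$, choose $g_u\in\mathcal F$ such that $g_u(u,\cdot)$ is not a permutation. The composite of all the maps $g_u(x,\cdot)$ permutes $U$ exactly when $x\in W$. Let $E(x,\cdot)$ be its $\omega$-th power. This proves (ii). ∎

**Lemma 3.** *For every $V\subseteq B$ with $|V|\ge2$ there is a unary polynomial $r$, nonconstant on $V$, such that either $r(V)$ lies in an additive set, or $r(V)$ has two elements and polynomials induce both $\wedge$ and $\vee$ on it.*

*Proof.* Choose $r$ so that $T=r(V)$ is terminal. If $T$ lies in the set $W$ of Lemma 2 for some $z\in T$, we are done. Otherwise fix any $z\in T$, take the corresponding $W$ and $E$, and choose $z_1\in T\setminus W$. The map $E(z_1,\cdot)$ is not a permutation, so by $(*)$ it has a constant value $\kappa$ on $T$.

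Let $y\in T\setminus\{\kappa\}$. Since $E(z,y)=y\ne E(z_1,y)$, the map $E(\cdot,y)$ permutes $U$. So for every $x\in U\setminus\{z\}$ we have $E(x,y)\ne y$. Then $E(x,\cdot)$ is an idempotent other than the identity, and is therefore constant on $T$. If also $y'\in T\setminus\{\kappa\}$, the permutations $E(\cdot,y)$ and $E(\cdot,y')$ agree outside $z$. They must agree at $z$ too, so $y=y'$. Thus $|T|=2$ and $\kappa\in T$.

Write $z=0$ and $z_1=1$. If $\kappa=0$, then $E(x,y)=\neg x\wedge y$ on $T$, which with constants generates all Boolean operations. If $\kappa=1$, then $E(x,y)=x\vee y$. In both cases we obtain $\vee$. Exchanging the roles of $0$ and $1$ gives $\wedge$. ∎

Fix distinct $a,b\in B$. Map $\{a,b\}$ onto a terminal pair and compose with the corresponding $e$. This gives a polynomial $\rho:B\to U$ with $\rho(a)\ne\rho(b)$. Take $W$ and $E$ from Lemma 2 with $z=\rho(a)$, and put
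$$Z=\rho^{-1}(W).$$
Then $a\in Z$, while $b$ may or may not lie in $Z$.

Call a set of columns *$c$-conflicting* if, for every ordered pair $(u,v)$ of distinct members, some row has an entry in $Z$ at $u$ and the entry $c$ at $v$.

**Lemma 4.** *For every $S$ with $Z\subsetneq S\subseteq B$ there is $c\in S\setminus Z$ such that, in every $(B,d)$-matrix with entries in $S$, each $c$-conflicting set has at most $d$ columns.*

*Proof.* For $s\in S$ write $E_s=E(\rho(s),\cdot)$. This map is idempotent on $U$, and it is the identity exactly when $s\in Z$. Some $y_0\in U$ is moved by some $E_s$. Let $V$ be the set of points reachable from $y_0$ by the maps $E_s$, $s\in S$. Then $|V|\geq2$. Take $r$ from Lemma 3. Since $r$ is nonconstant on $V$, there are $y\in V$ and $c\in S$ with
$$r(E_cy)\ne r(y).$$
Necessarily $c\notin Z$. We show that every $c$-conflicting set $Y$ with $|Y|\geq2$ is shattered.

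*Case 1: $r(V)$ is a two-element lattice.* Name its elements $1=r(E_cy)$ and $0=r(y)$. If the row $h$ witnesses the pair $(u,v)$, then $x\mapsto r(E_{h(x)}y)$ is $\{0,1\}$-valued, equals $0$ at $u$, and equals $1$ at $v$. Taking the meet over $u\ne v$ gives the indicator of $v$ on $Y$. Joins of these indicators and the constant $0$ shatter $Y$.

*Case 2: $r(V)$ lies in an additive set with zero $o$.* Put $k=|Y|-1$. Define polynomials in $\mathbf s=(s_1,\dots,s_k)$ by
$$\Delta_0(\mathbf s)=r(E_cy)\,\backslash\,r(E_{s_1}\cdots E_{s_k}y),\qquad
\Delta_i(\mathbf s)=\Delta_{i-1}(\mathbf s[i:=a])\,\backslash\,\Delta_{i-1}(\mathbf s),$$
where $\mathbf s[i:=a]$ has its $i$-th coordinate replaced by $a$. On $S^k$ all values lie in the additive set, and they do not change when a coordinate in $Z$ is replaced by $a$. By induction on $i$, it follows that
$$\Delta_i(\mathbf s)=o\quad\text{if }\mathbf s\in S^k\text{ and }s_j\in Z\text{ for some }j\le i.\tag{4}$$

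Next, on $\{a,c\}^k$, the polynomial $\Delta_i$ differs from $o$ exactly at the point $c^ia^{k-i}$. For $i=0$ this holds because $E_a$ is the identity and $E_c$ is idempotent. For the inductive step, $s_i=a$ gives $\Delta_i(\mathbf s)=o$. If $s_i=c$, then $\Delta_{i-1}(\mathbf s)=o$, so $\Delta_i(\mathbf s)\ne o$ exactly when $\mathbf s[i:=a]=c^{i-1}a^{k-i+1}$. In particular,
$$\Delta_k(c,\dots,c)\ne o.\tag{5}$$

Fix $v\in Y$, list the other columns of $Y$ as $u_1,\dots,u_k$, and let the row $h_i$ witness $(u_i,v)$. By (4) and (5), the vector $\Delta_k(h_1,\dots,h_k)$ equals $o$ at every $u_i$ and differs from $o$ at $v$. Since $o$ is neutral, sums of these vectors over subsets of $Y$ shatter $Y$. ∎

### B.2. Covering and Elimination

Let $L=|B\setminus Z|$ and let $\sigma\ge1$ be an integer. Divide the first $w=\sigma+\dots+\sigma^L$ columns of a matrix into *pools* $\Pi_1,\dots,\Pi_L$ with $|\Pi_l|=\sigma^l$. For a tuple $J$ of columns, let $R_J$ be the set of rows whose entries on $J$ all lie in $Z$. Let $Y_J$ be the set of columns whose entries on $R_J$ all lie in $Z$. The *rectangles* are the sets $R_J\times Y_J$ for $J\in\Pi_1\times\dots\times\Pi_L$. If $L=0$, the only rectangle is the whole matrix. There are at most $\Lambda=\sigma^{q^2}$ rectangles, and $w\le q\Lambda$.

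**Lemma 5.** *Put the columns of an $n\times k$ $(B,d)$-matrix in uniformly random order, where $k\ge w$. The expected number of entries that have a value in $Z$ and lie in no rectangle is at most $nw+qdnk/\sigma$.*

*Proof.* Put $S_0=B$ and $S_l=S_{l-1}\setminus\{c_l\}$, where Lemma 4 supplies $c_l$ for $S_{l-1}$. Then $S_L=Z$. Fix a row $f$, and let $x$ be the column at a fixed position beyond $w$.

At each level $l$ we construct at most $\sigma^l$ *pieces* $(J,Y)$, determined by $\Pi_1,\dots,\Pi_l$, such that:

- $J\in\Pi_1\times\dots\times\Pi_l$ and $f\in R_J$;
- the column sets $Y$ are disjoint, and $f$ takes values in $Z$ on them;
- all entries of $R_J\times Y$ lie in $S_l$.

At level $0$, take $J$ empty and $Y=f^{-1}(Z)$. Within a piece $(J,Y)$ of level $l-1$, say that $u\in Y$ *dominates* $v\in Y$ if no row of $R_J$ has an entry in $Z$ at $u$ and the entry $c_l$ at $v$. For each $u\in\Pi_l\cap Y$, form a new piece. Its tuple is $(J,u)$, and its columns are those $v\in Y$ whose first dominator in $\Pi_l\cap Y$ is $u$. The three properties are preserved.

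Call a member of $\Pi_l\cup\{x\}$ *exposed* if it lies in a piece of level $l-1$ and no other member in that piece dominates it. The exposed members of one piece are $c_l$-conflicting in $R_J\times Y$, so there are at most $d$ of them. Given the earlier pools, the $\sigma^l+1$ members are exchangeable. Hence $x$ is exposed with probability at most $d\sigma^{l-1}/(\sigma^l+1)\le d/\sigma$.

If $f(x)\in Z$ and $x$ is exposed at no level, then $x$ lies in a piece $(J,Y)$ of level $L$. In that case $(f,x)\in R_J\times Y_J$. Sum over levels, rows and positions, and add $nw$ for the pool columns. ∎

**Lemma 6.** *Let an $n\times k$ $(B,d)$-matrix with entries in $W$ be revealed row by row, from left to right. A polynomial-time algorithm predicts each entry from the earlier ones with $O(d(n+k))$ mistakes in total.*

*Proof.* Let $Q\subseteq W^k$ be the closure of the rows and the constant vector $z$ under $+$ and $\backslash$. Call column $j$ a *pivot* if some $g_j\in Q$ equals $z$ before $j$ and differs from $z$ at $j$. Suppose there are $p$ pivots. For a set of pivots, start from $z$ and add their vectors $g_j$ on the right, in increasing order of $j$. Two different sets give sums that differ at the first pivot where the sets differ. So $Q$ has at least $2^p$ patterns on the pivots, and (1) gives $p=O(d)$.

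The algorithm keeps a table, initially empty, of vectors $g_{j,u}\in Q$ that equal $z$ before $j$ and $u$ at $j$. On a new row $f$, it starts with $h\equiv z$ and keeps $h\in Q$ equal to $f$ on the revealed columns. At column $j$ it predicts $h(j)$.

After a mistake, put $u=h(j)\backslash f(j)\ne z$. The vector $h\backslash f\in Q$ shows that $j$ is a pivot. If $g_{j,u}$ is in the table, replace $h$ by $h+g_{j,u}$, which agrees with $f$ up to and including column $j$. Otherwise guess arbitrarily on the rest of the row, and then store $g_{j,u}=h\backslash f$. At most $pq$ rows are abandoned in this way, and every other row has at most $p$ mistakes. The total is at most $pn+pqk$. ∎

### B.3. Pseudo-code and Guarantee

The *type* of a column records, for each label, the first row in which that label occurs, or that it does not occur. The objects $\rho,W,Z,+,\backslash$ depend only on $G,B,a,b$ and are precomputed.

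**Algorithm 1.** Predicting one hidden entry of a matrix.

1. Compute the type of the hidden entry's column, ignoring that entry. Keep this column and the other columns of that type. Let $B$ be generated by the labels that occur in the type.
2. For each pair of distinct labels in $B$, taken in one fixed order $(a,b)$, hold a duel. If there are fewer than $w$ columns, decide it arbitrarily. Otherwise fill the hidden entry with $a$ and compute the rectangles.
   - If no rectangle contains the entry, $b$ wins.
   - If some rectangle contains it and $b\notin Z$, $a$ wins.
   - If some rectangle contains it and $b\in Z$, apply $\rho$ to the first such rectangle and run Lemma 6 up to the hidden entry. Then $a$ wins if the prediction is $\rho(a)$, and $b$ wins otherwise.
3. Output a label that wins all its duels, or any label if there is none.

**Proposition 2.** *There are $\sigma,n_0,k_0\le(d/\varepsilon)^C$ with the following property. Take any $n_0\times k_0$ matrix whose rows generate a class of dimension at most $d$. Order its columns randomly and hide a uniformly random entry. Then Algorithm 1 errs with probability at most $\varepsilon$.*

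*Proof.* Write $n=n_0$ and $k=k_0$. The types divide the columns into at most $(n+1)^q$ *cells*. Every label occurring in a cell fills an entire row of that cell, namely the row of its first occurrence. So all constants of $B$ are generated by the rows, and the cell is a $(B,d)$-matrix. Its columns are in uniformly random order.

At most $qk$ entries are first occurrences in their columns. For any other hidden entry, Step 1 finds the correct cell, and the output is correct unless the true label loses a duel. Fix a cell with $k'$ columns and a pair $(a,b)$. We count the entries with value $a$ or $b$ whose true label loses this duel. Pool columns, or all columns if $k'<w$, contribute at most $nw$. For the other entries there are two cases.

Suppose the true value lies in $Z$. Filling in $a$ does not change the rectangles. Lemma 5 bounds the number of such entries outside all rectangles. For an entry inside a rectangle, the duel is correct if $b\notin Z$. If $b\in Z$, a wrong duel is a mistake of Lemma 6 on that rectangle, because $\rho(a)\ne\rho(b)$. There are $O(\Lambda d(n+k'))$ such mistakes.

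Suppose the true value is $b\notin Z$. If $a$ wins, then for some $J$ this entry is the only one in its column, among the rows $R_J$, with a value outside $Z$. There are at most $\Lambda k'$ such entries.

Summing over pairs and cells and dividing by $nk$, the error probability is
$$O\!\left(\frac d\sigma+\frac{\Lambda d}{n}+\frac{\Lambda d\,(n+1)^q}{k}\right).$$
With $n=\sigma\Lambda$ and $k=(n+1)^{q+1}$, this is $O(d/\sigma)$. Take $\sigma$ to be a sufficiently large constant multiple of $\lceil d/\varepsilon\rceil$. ∎

## Appendix C. Detailed Proofs of the Theorems

### C.1. Proof of Theorem 1(a)

Use $n_0-1$ training tasks and $k_0-1$ shots. Insert the new task at a uniformly random position among the tasks, and the query at a uniformly random position among the inputs. In the resulting matrix of labels, only the entry $f(x)$ is unknown.

The tasks are i.i.d. and so are the inputs. Therefore the matrix is independent of the hidden position, and its law is invariant under column permutations. Its rows generate a class of dimension at most $d$, since repeating a column does not increase dimension. By Proposition 2, Algorithm 1 has error at most $\varepsilon$. It runs in time polynomial in $n_0,k_0$ and $\Lambda$. ∎

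### C.2. Proof of Theorem 1(b)

**Lemma 7.** *If $G$ fails the test, there are distinct labels, written $0$ and $1$, such that every term restricted to $\{0,1\}^N$ is a function of at most $q^2$ conjunctions $\bigwedge_{i\in I}x_i$.*

*Proof.* Let the test fail at $(a,b)$, and let $B$ be generated by $a,b$. Every polynomial of $B$ can be written with the constants $a,b$ alone, so none satisfies (3). By Lemma 1, a unary polynomial sends $(a,b)$ to a terminal pair $(0,1)$. Take the corresponding $e$ and $U$. By composition,
$$\text{no binary polynomial satisfies }F(0,1)=F(1,0)\ne F(0,0).\tag{6}$$
Call an edge of the cube $\{0,1\}^N$ *sensitive* for a function if the function differs at its two ends.

First let $F$ be a polynomial with values in $U$. We claim that *if a sensitive edge goes upward from $x$, it is the only sensitive edge at $x$.* Suppose that $x_i=0$ and that directions $i\neq j$ are both sensitive at $x$. Freeze the other coordinates to get a binary polynomial $f$. By $(*)$, both $\alpha=f(\cdot,x_j)$ and $\beta=f(0,\cdot)$ permute $U$. Also $\alpha(0)=\beta(x_j)$. Put $f'(u,v)=f(u,\beta^{-1}\alpha v)$. Then $f'(u,0)=\alpha(u)$ and $f'(0,v)=\alpha(v)$ on $U$, contradicting (6).

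Take a sensitive edge, and a coordinate $j$ that is zero at both ends. By the claim, direction $j$ is insensitive at both ends. So the edge can be translated upward without changing its two values, until it meets the top vertex $\mathbf 1$. Thus every sensitive edge has the value $F(\mathbf 1)$ at its upper end, and its direction lies in the set $I$ of directions sensitive at $\mathbf 1$.

In particular, the set where $F=F(\mathbf 1)$ is closed upward. For $j\in I$ it excludes the neighbor of $\mathbf 1$ in direction $j$, and hence every point with $x_j=0$. So the upper end of a sensitive edge equals $1$ on all of $I$. We conclude that every edge sensitive for $F$ is sensitive for $\bigwedge_{i\in I}x_i$.

Now let $F$ be any term. The values $(u,v)$ on a sensitive edge are the image of $(0,1)$ under a unary polynomial. Since $\{0,1\}$ is terminal, we can fix a unary polynomial $r_{uv}$ that sends them back to $(0,1)$. The edge is then sensitive for the $U$-valued polynomial $e\,r_{uv}F$. Hence there are at most $q^2$ conjunctions such that each edge sensitive for $F$ is sensitive for one of them.

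Given $x$, let $x^-$ be the indicator of the union of the index sets of those conjunctions that $x$ satisfies. Descending from $x$ to $x^-$ changes none of the conjunctions. So $F(x)=F(x^-)$, and $x^-$ depends only on their values at $x$. ∎

Fix $0<\theta\le1/2$ and an integer $D\ge3$. Put $N=\lfloor\theta^{-D/4}\rfloor$ and $X=[N]$. Draw tasks $h_1,\dots,h_N:X\to\{0,1\}$ with independent entries, each equal to $1$ with probability $\theta$. Let $\pi$ be uniform over their indices and $P$ uniform on $X$.

Suppose conjunctions of these tasks shatter $D+1$ inputs. For each of those inputs, some conjunction, and hence some $h_i$, is $0$ there and $1$ on the other $D$. These $D+1$ tasks are distinct. A union bound shows that this event has probability at most
$$N^{2(D+1)}\theta^{D(D+1)}\le\theta^{D(D+1)/2}.$$
Outside this event, Lemma 7 and (1) show that $\langle h_1,\dots,h_N\rangle$ has at most
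$$q^{2^{q^2}}(12\nu/D)^{Dq^2}\tag{7}$$
patterns on any $\nu\ge D$ inputs. Its dimension is therefore at most $C_1D$, with $C_1$ depending only on $q$. Choose $D=\lfloor d/C_1\rfloor$.

Fix any meta-learner. With probability at least $1-(n+K)/N$, the index of the new task is absent from the training sample and the query is absent from the support set. In that case the queried entry is independent of everything the learner sees, so it errs with probability at least $\theta$. Averaging over the construction, some $(G,d)$-environment gives error at least
$$\theta\Big(1-\frac{n+K}{N}\Big)-\theta^{D(D+1)/2}.\tag{8}$$

Take $\theta=4\varepsilon$. If $n,K\le N/4$, then (8) is at least $\theta/2-\theta/32>\varepsilon$. Since $1/\theta\ge(1/\varepsilon)^{1/3}$, this gives $m_G(d,\varepsilon)\ge(1/\varepsilon)^{d/C}$ for $d\ge C$. Taking $\theta=1/2$ in (8) gives the last assertion of the theorem. The upper bound is (2). ∎

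### C.3. Proof of Theorem 2

(a) Call a subset of $A^K$ *independent* if no member is generated by the others. Berman et al. (2010) prove that, if $G$ has a cube term, there is $\kappa$ such that all independent subsets of $A^K$ have size $O(K^\kappa)$, with constants depending on $G$.

Restrict the $n+1$ sampled tasks to the support inputs. Those restrictions that are not generated by the other $n$ are distinct and form an independent set. By exchangeability, the probability that no member of $\langle f_1,\dots,f_n\rangle$ fits the support set is $O(K^\kappa/n)$. Take $K=K_0$ from Section 2, and take $n$ large enough to make this at most $\varepsilon/2$. All augmented tasks lie in the unknown class, so the guarantee for consistent members completes the proof.

(b) Put $D=\lfloor d/q^2\rfloor$ and $X=[D]\times A^2$, with $P$ uniform. The class $A^X$ is closed and has dimension at most $d$. By random choice and Hoeffding's inequality, there are $2^{\Omega(D)}$ words in $\{0,1\}^D$ such that every ordered pair of distinct words $(u,v)$ has $(u_j,v_j)=(0,1)$ for at least $D/8$ indices $j$. Define $h_u(j,x,y)$ to be $x$ if $u_j=0$ and $y$ if $u_j=1$. Let $\pi$ be uniform on these tasks.

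With probability at least $1/2$, the new word $u$ differs from the training words $v^1,\dots,v^n$. Suppose that some $t(h_{v^1},\dots,h_{v^n})$ disagrees with $h_u$ on fewer than $D/8$ inputs. For each $i$, there is then an index $j$ with $(u_j,v^i_j)=(0,1)$ such that the two tasks agree on all of $\{j\}\times A^2$. This is an identity $t(z_1,\dots,z_n)=x$ with $z_i=y$. So $t$ is a cube term, a contradiction. ∎

### C.4. Proof of Theorem 3

Suppose $G$ fails. Run the construction of C.2 over the label set $A^\ell$, with $X_0=[N]$. The two labels of Lemma 7 differ in some slot $\tau$. Let $P$ be uniform on $X_0\times\{\tau\}$. Any $\nu$ inputs meet at most $\nu$ blocks, so (7), with $q^\ell$ in place of $q$, still bounds the number of patterns. Predicting slot $\tau$ amounts to predicting the random entry, so (8) holds unchanged. The upper bound (2) also still applies.

Suppose $G$ passes. If $H$ has dimension at most $d$, then by (1) its lift has at most $(3q^2\ell\nu/d)^d$ patterns on $\nu\geq d$ blocks. So the lift has dimension at most some $d'=O(d)$. Take $n_0,k_0$ from Proposition 2 for the label set $A^\ell$, dimension $d'$ and error $\delta\leq1/8$. Put $n=\lceil(n_0+k_0)/\delta\rceil$. Let $\mathcal M$ be the set of $n\times n$ matrices over $A^\ell$ whose rows generate a class of dimension at most $d'$.

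We first bound $|\mathcal M|$. For an offset $(i_0,j_0)\in[n_0]\times[k_0]$, predict each entry $(i,j)$ with $i\ge n_0$ and $j\ge k_0$ as follows. Take the $n_0\times k_0$ window whose bottom-right corner is $(i,j)$. Swap its last row with row $i_0$ and its last column with column $j_0$, and run Algorithm 1 with that entry hidden. This uses only entries that precede $(i,j)$ in row-by-row order.

Fix $M\in\mathcal M$, permute its rows and columns at random, and choose a random offset. Each swapped window is a uniformly random ordered submatrix, independent of the offset. So each prediction errs with probability at most $\delta$. Hence, for some permutations and offset, at most $2\delta n^2$ entries are unpredicted or wrongly predicted. The permutations, the offset, and the positions and values of those entries determine $M$. Therefore
$$\ln|\mathcal M|\le2n\ln n+\ln(n_0k_0)+2\delta n^2\ln\frac{3q^\ell}{2\delta}=O\big(\delta\ln(1/\delta)\big)\,n^2 .$$
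Taking $\delta$ to be a small constant multiple of $\varepsilon^3$ gives $\ln|\mathcal M|\le\varepsilon^2n^2$, with $n\le(d/\varepsilon)^C$.

Now draw $n$ tasks, $n$ inputs, and one noisy label for each pair. Reveal the labels in row-by-row order. Treat each $M\in\mathcal M$ as an expert that predicts slot $\tau_j$ of $M_{ij}$, where $\tau_j$ is the slot of the $j$-th input. Over $n^2$ rounds, randomized exponential weights makes in expectation at most $\sqrt{n^2\ln|\mathcal M|/2}\le\varepsilon n^2$ more mistakes than the best expert (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

For any closed $H$ of dimension at most $d$, choose a nearly best approximation in $H$ to each task. Their lifts, evaluated on the sampled blocks, form a member of $\mathcal M$. So the best expert makes at most $n^2\,\mathrm{opt}$ mistakes in expectation.

Finally, insert the new task and the query at uniformly random positions, as in C.1, and run exponential weights up to that entry. All earlier labels belong to training tasks or to the support set. The error of this meta-learner equals the expected fraction of mistakes, which is at most $\mathrm{opt}+\varepsilon$. ∎
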